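# A short proof of the error bounds for generalized alpha-approximations of two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laan and Romeijnders bound the error of their generalized alpha-approximations, and the optimality gap of their loose Benders decomposition algorithm, in terms of the total variations of the underlying conditional densities. We give a short proof of both results under the original assumptions: the recourse is complete and sufficiently expensive, the recourse matrix is integer, and only the right-hand side is random, with finite mean and conditional densities of bounded variation. As in the original, the gap bound requires a bounded first-stage region and holds almost surely for all sufficiently large samples. Our proof shows that, outside a boundary layer, the approximation equals the LP-relaxation plus a translate of the integrality gap. One elementary translation inequality then controls both the translate and the layer. The resulting constants depend on the second-stage data only.

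## 1 Introduction

We study the optimization problem

$$\eta^*:=\inf_{x\in\mathcal X}\{cx+Q(x)\},\qquad Q(x):=\mathbb E_\omega[v(\omega-Tx)],\tag{1}$$

in which $\omega$ is a random vector in $\mathbb R^m$ and

$$v(s):=\inf\{qy:\ Wy=s,\ y\in Y\},\qquad Y=\mathbb Z_+^{p_2}\times\mathbb R_+^{n_2-p_2}.\tag{2}$$

The set $\mathcal X$ consists of the solutions $x\in\mathbb R^{n_1}_+$ of $Ax=b$, possibly with integrality restrictions on some components. Problem (1) is known as a two-stage mixed-integer recourse model.

The integer variables in (2) usually destroy convexity of $Q$. Van der Laan and Romeijnders [2018, 2021] therefore replace $Q$ by a convex function $\tilde Q_\alpha$, the generalized α-approximation. They approximately minimize a sampled version of the resulting objective with a loose Benders decomposition algorithm, LBDA(α). Their main result bounds the optimality gap of its output in (1), and it rests on a uniform bound on $|Q-\tilde Q_\alpha|$. These are Proposition 1 (established in Theorem 5) and Theorem 4 of the 2018 report, which is the version we compare with throughout.

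The existing proof works cone by cone. It imports a structure theorem for $v$, a bound on the integrality gap, an estimate for integrals of periodic functions, a covering by hyperslices, and an estimate for the probability of a hyperslice. We work instead with a single bounded function, the integrality gap $g:=v-v_{\rm LP}$, where $v_{\rm LP}$ is the LP-relaxation of (2). At $s=\omega-Tx$ the true second-stage cost is $v_{\rm LP}(s)+g(s)$. Unless $s$ lies in a boundary layer, the approximate cost turns out to be

$$v_{\rm LP}(s)+g(s+h),$$

where the vector $h$ is bounded and does not depend on $\omega$. The layer consists of differences between a cone and a translate of that cone. Both sources of error are thus effects of translating $\omega$, and total variation bounds such effects directly.

Under the assumptions listed below, and for densities whose conditional densities have bounded variation, this leads to the following contributions.

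- We prove the uniform error bound for $\tilde Q_\alpha$ (Theorem 1). All facts about mixed-integer programs that we need are proved here.
- We prove the almost sure, large-sample guarantee for LBDA(α) (Proposition 1). The only outside results used, besides basic linear programming, are the strong law of large numbers and the Glivenko–Cantelli theorem.
- Our constants depend only on $q$, $W$, and $Y$. In the original proof for LBDA(α), the constant also depends on the diameter of $T\mathcal X$.

Section 2 reviews earlier proofs, and Section 3 describes the approximation and the algorithm. The proofs are in Section 4, and Section 5 concludes.

We adopt the assumptions of Van der Laan and Romeijnders [2018]. They state (A2) and (A3) for $s=\omega-Tx$ with $\omega\in\mathbb R^m$ arbitrary, which is equivalent. Assumption (A1) is used only for the algorithm.

(A1) $\mathcal X$ is non-empty and bounded.

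(A2) $v(s)<\infty$ for every $s\in\mathbb R^m$ (complete recourse).

(A3) $v(s)>-\infty$ for every $s\in\mathbb R^m$ (sufficiently expensive recourse).

(A4) Each component of $\omega$ is integrable.

(A5) All entries of $W$ are integers.

## 2 Literature review on total variation error bounds

### 2.1 Total variation

The bounds under discussion are multiples of the following quantity.

**Definition 1.** The *total variation* $|\Delta|u$ of $u:\mathbb R\to\mathbb R$ is the supremum of $\sum_j|u(t_{j+1})-u(t_j)|$ over all finite increasing sequences $(t_j)$. For a probability density $f$ on $\mathbb R^m$, let $f_{-i}$ be the marginal density of all coordinates but the $i$-th, and let $f_i(t_i|t_{-i})=f(t)/f_{-i}(t_{-i})$ be the corresponding conditional density. We write $f\in\mathcal H^m$ if these conditional densities all have finite total variation, and for $\omega$ with density $f$ we put

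$$V(f):=\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big].$$

### 2.2 Existing proofs

The α-approximations originate with Van der Vlerk [1995]. Error bounds were obtained by Klein Haneveld et al. [2006] for simple integer recourse and by Romeijnders et al. [2015, 2016b] for totally unimodular recourse. Romeijnders et al. [2016a] treat general mixed-integer recourse, using the shifted LP-relaxation. Their machinery underlies the proof of Van der Laan and Romeijnders [2018], and also that of Van Beesten and Romeijnders [2022], who make the dependence on $q$ explicit. In a different direction, Kryeziu [2026] uses integration by parts to bound the expected error of an arbitrary approximation on a box, up to an explicit centering defect.

Table 1 shows what replaces each step of the original argument.

*Table 1: Steps in the two proofs. RSVK stands for Romeijnders et al. [2016a].*

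| Step | Van der Laan and Romeijnders [2018] | This paper |
|---|---|---|
| Structure of $v$ | RSVK, Theorem 2.9 | Lemma 2, with overlapping cones allowed |
| Bounded integrality gap | Blair and Jeroslow [1979] | One use of subadditivity |
| Error inside the cones | RSVK, Theorem 4.13 | Lemma 1, applied to $g$ |
| Error near their boundaries | Hyperslice covering and RSVK, Theorem 4.6 | Lemma 1, applied to indicators of cones |
| Optimality gap | Three auxiliary optimization problems | Inequality (10) |

Several ingredients are known. Lemma 1 is a standard property of functions of bounded variation, see e.g. Ambrosio et al. [2000, Chapter 3]. The reduction modulo a determinant in Lemma 2 goes back to Gomory [1969] and is used in the mixed-integer setting by Romeijnders et al. [2016a], from whom we also take the distinction between points deep inside a cone and points near its boundary. Comparing two Gomory relaxations at a point where one is exact, as we do in (9), appears for their mean values in Van Beesten and Romeijnders [2022, Lemma 4]. What we add is the expression of the approximation through a translate of $g$, and the reduction of both error terms to Lemma 1.

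## 3 Generalized α-approximations and the loose Benders decomposition

### 3.1 Generalized α-approximations

By (A2), $W$ has rank $m$ and the LP-relaxation of (2) is always feasible. It is also bounded. Otherwise the rational cone $\{y\ge0:Wy=0\}$ would contain an integer vector with $qy<0$, so that $v(0)=-\infty$. Hence every $s$ has an optimal basis matrix $B$, that is, one with $B^{-1}s\geq 0$ that is *dual feasible*: $q_BB^{-1}W\le q$.

Fix any list $B^1,\dots,B^K$ of distinct dual feasible bases whose cones $\Lambda^k:=\{s:(B^k)^{-1}s\ge0\}$ cover $\mathbb R^m$. The list of Van der Laan and Romeijnders [2018] qualifies, and so does the list of all dual feasible bases. With $\lambda^k:=q_{B^k}(B^k)^{-1}$, LP-duality gives

$$v_{\rm LP}(s)=\max_{l}\lambda^ls=\lambda^ks,\qquad s\in\Lambda^k.\tag{3}$$

Write $B=B^k$, let $N$ contain the other columns of $W$, and let $\bar q_N:=q_N-\lambda^kN\ge0$. The solutions of $Wy=s$ are parametrized by $y_N$, with

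$$y_B=B^{-1}(s-Ny_N),\qquad qy=\lambda^ks+\bar q_Ny_N.\tag{4}$$

Dropping the constraint $y_B\ge0$ from (2) gives the *Gomory relaxation*. Its value is $\lambda^ks+\psi^k(s)$, where

$$\psi^k(s):=\inf\{\bar q_Ny_N:\ Wy=s,\ y_N\ge0,\ y\in\mathbb Z^{p_2}\times\mathbb R^{n_2-p_2}\}.\tag{5}$$

Fixing the integer variables shows that $v$ and $\psi^k$ are countable infima of LP value functions, so they are Borel measurable.

**Definition 2.** The *generalized α-approximation* with parameter $\alpha\in\mathbb R^m$ is $\tilde Q_\alpha(x):=\mathbb E_\omega[\tilde v_\alpha(\omega,x)]$, where

$$\tilde v_\alpha(\omega,x):=\max_{k}\{\lambda^k(\omega-Tx)+\psi^k(\omega-\alpha)\}.$$

Given independent copies $\omega^{(1)},\omega^{(2)},\dots$ of $\omega$, its *sample average approximation* is

$$\tilde Q^S_\alpha(x):=\frac1S\sum_{j=1}^S\tilde v_\alpha(\omega^{(j)},x).$$

### 3.2 Loose Benders decomposition

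LBDA(α) avoids the maximization over $k$ in Definition 2 by using an optimal basis of the LP-relaxation instead.

**Algorithm LBDA(α)** [Van der Laan and Romeijnders, 2018]. The inputs are a sample of size $S$, a tolerance $\varepsilon\ge0$, and a lower bound $L$ for $\tilde Q^S_\alpha$ on $\mathcal X$. Initially there are no cuts.

1. Minimize $cx+\theta$ subject to $x\in\mathcal X$, $\theta\ge L$, and $\theta\ge\ell(x)$ for every stored cut $\ell$. Let $(\bar x,\bar\theta)$ solve this *master problem*.
2. For $j=1,\dots,S$, find an optimal basis index $k_j$, so that $\omega^{(j)}-T\bar x\in\Lambda^{k_j}$. Form the *loose optimality cut*
$$\ell(x):=\frac1S\sum_{j=1}^S\big[\lambda^{k_j}(\omega^{(j)}-Tx)+\psi^{k_j}(\omega^{(j)}-\alpha)\big].$$
3. If $\bar\theta\ge\ell(\bar x)-\varepsilon$, return $\tilde x_\alpha:=\bar x$. Otherwise store $\ell$ and go to step 1.

Every cut satisfies $\ell\le\tilde Q^S_\alpha$, by Definition 2. There are at most $K^S$ possible cuts, and a cut that is already stored passes the test in step 3. The algorithm therefore terminates.

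**Proposition 1.** *Assume (A1)–(A5). There is a constant $C>0$, depending only on $q$, $W$, and $Y$, with the following property. For all $\alpha\in\mathbb R^m$ and $\varepsilon\geq0$, and every $\omega$ with density $f\in\mathcal H^m$, with probability 1 the output of LBDA(α) satisfies*

$$c\tilde x_\alpha+Q(\tilde x_\alpha)-\eta^*\le\varepsilon+C\,V(f)$$

*for all sufficiently large $S$.*

We prove Proposition 1 in Section 4.3.

## 4 Proofs of the performance guarantees

Section 4.1 bounds $|Q-\tilde Q_\alpha|$, Section 4.2 deals with sampling, and Section 4.3 combines the two. The guarantees are trivial if $V(f)=\infty$, so the lemmas and proofs below assume that $\omega$ has a density $f\in\mathcal H^m$ with $V(f)<\infty$.

### 4.1 Uniform error bound for the approximation

Total variation enters the argument only through the following lemma.

**Lemma 1.** For every Borel function $\varphi:\mathbb R^m\to[0,r]$ and every $h\in\mathbb R^m$,

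$$\big|\mathbb E_\omega[\varphi(\omega+h)]-\mathbb E_\omega[\varphi(\omega)]\big|\le\tfrac r2\,\|h\|_\infty V(f).$$

Moreover, $V(f)>0$.

*Proof.* For $u:\mathbb R\to\mathbb R$ of bounded variation and $a>0$,

$$\int_{\mathbb R}|u(t+a)-u(t)|\,dt=\int_0^a\sum_{n\in\mathbb Z}|u(t+na+a)-u(t+na)|\,dt\le a\,|\Delta|u.$$

Take $u=f_i(\cdot|t_{-i})$ and integrate against $f_{-i}$. This shows that translating $f$ by $\pm a$ in coordinate $i$ changes it by at most $a\,\mathbb E_{\omega_{-i}}[|\Delta|f_i(\cdot|\omega_{-i})]$ in $L^1$-norm. Translating one coordinate at a time gives

$$\int|f(t-h)-f(t)|\,dt\le\|h\|_\infty V(f).$$

The inequality follows, since the difference of the expectations equals $\int(\varphi(t)-r/2)(f(t-h)-f(t))\,dt$. If $V(f)$ were zero, all translates of $[0,1)^m$ would have the same probability, which is impossible. $\square$

Let $D:=\prod_k|\det B^k|$. By (A5) and Cramer's rule, $D$ is a positive integer and every $D(B^k)^{-1}$ is an integer matrix. The next lemma contains all the mixed-integer programming that we need.

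**Lemma 2.** There are vectors $p^k\in D\mathbb Z^m$ and a constant $R>0$ such that, for every $k$:

(i) $\psi^k$ is invariant under translations in $D\mathbb Z^m$, and $\lambda^kt+\psi^k(t)\le v(t)$ for all $t\in\mathbb R^m$;

(ii) every $t\in U^k:=p^k+[-D,D]^m+\Lambda^k$ satisfies $t\in\Lambda^k$ and $v(t)=\lambda^kt+\psi^k(t)$;

(iii) $\psi^k$ and $g=v-v_{\rm LP}$ take values in $[0,R]$.

*Proof.* Write $B=B^k$. By (4), adding an element of $D\mathbb Z^m$ to $s$ while keeping $y_N$ fixed changes $y_B$ by an integer vector. Thus $\psi^k$ is periodic. The inequality in (i) holds because its left-hand side is the value of a relaxation of (2).

Similarly, reducing each component of $y_N$ modulo $D$ changes $y_B$ by an integer vector. This preserves feasibility in (5) and does not increase the cost, as $\bar q_N\ge0$. We may therefore restrict (5) to the box $y_N\in[0,D]^{n_2-m}$. Since (5) is feasible by (A2), we get $0\le\psi^k\le D\|\bar q_N\|_1$.

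Let $e$ be the all-one vector and put $p^k:=MBe$. Here $M$ is a multiple of $D$ so large that $\|B^{-1}(u-Ny_N)\|_\infty\le M$ for all $u\in[-D,D]^m$ and all $y_N$ in the box. For $t\in U^k$ we then have $B^{-1}(t-Ny_N)\ge0$ throughout the box. The choice $y_N=0$ gives $t\in\Lambda^k$. Moreover, every feasible point of the restricted problem (5) at $t$ is feasible in (2), which proves (ii).

It remains to bound $g\geq 0$ from above. The function $v$ is subadditive because $Y+Y\subseteq Y$. For $s\in\Lambda^k$ we have $s+p^k\in U^k$, and hence

$$v(s)\le v(s+p^k)+v(-p^k)=v_{\rm LP}(s)+\psi^k(s)+\lambda^kp^k+v(-p^k).$$

By (A2), $v(-p^k)<\infty$. So $g$ is bounded on each of the $K$ cones, and these cover $\mathbb R^m$. $\square$

We keep track of the boundary layers of the cones with the function

$$\chi(s):=\sum_{k=1}^K\big[\mathbf 1_{\Lambda^k}(s)-\mathbf 1_{\Lambda^k}(s-2p^k)\big].\tag{6}$$

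Since $p^k\in\Lambda^k$, the $k$-th term is the indicator of $\Lambda^k\setminus(2p^k+\Lambda^k)$. Applying Lemma 1 to each term gives

$$\mathbb E_\omega[\chi(\omega-z)]\le P\,V(f)\quad\text{for all }z\in\mathbb R^m,\qquad P:=\sum_{k=1}^K\|p^k\|_\infty.\tag{7}$$

We now come to the central step. Outside the layers, the approximation, the loose cut, and the LP value plus the translated integrality gap all coincide.

**Lemma 3.** Given $x$ and $\alpha$, let $h\in[0,D)^m$ be congruent to $Tx-\alpha$ modulo $D\mathbb Z^m$. Let $\omega\in\mathbb R^m$, and let $k$ be any index with $s:=\omega-Tx\in\Lambda^k$. Then any two of the numbers

$$\tilde v_\alpha(\omega,x),\qquad\lambda^ks+\psi^k(\omega-\alpha),\qquad v_{\rm LP}(s)+g(s+h)\tag{8}$$

differ by at most $R\chi(s)$.

*Proof.* By (3) and Lemma 2 (iii), all three numbers lie in $[v_{\rm LP}(s),v_{\rm LP}(s)+R]$. This settles the case $\chi(s)\ge1$.

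Otherwise $\chi(s)=0$, so that $s\in2p^k+\Lambda^k$. Put $t:=s+h-p^k$. The points $t$, $s+h$, and $s-t=p^k-h$ all lie in $U^k\subseteq\Lambda^k$. Furthermore, $t$, $s+h$, and $\omega-\alpha$ are congruent modulo $D\mathbb Z^m$. For every $l$, Lemma 2 (i)–(ii) and (3) now give

$$\begin{aligned}\lambda^ls+\psi^l(\omega-\alpha)&=\lambda^l(s-t)+\big[\lambda^lt+\psi^l(t)\big]\\&\le\lambda^k(s-t)+v(t)\\&=\lambda^ks+\psi^k(\omega-\alpha).\end{aligned}\tag{9}$$

Hence the first two numbers in (8) are equal. So are the last two, because $s+h\in U^k$ implies $g(s+h)=\psi^k(s+h)=\psi^k(\omega-\alpha)$. $\square$

**Theorem 1.** *Assume (A2)–(A5). There is a constant $C_0>0$, depending only on $q$, $W$, and $Y$, such that for every $\alpha\in\mathbb R^m$ and every $\omega$ with density $f\in\mathcal H^m$,*

$$\sup_{x\in\mathbb R^{n_1}}|Q(x)-\tilde Q_\alpha(x)|\le C_0\,V(f).$$

*Proof.* Fix $x$, let $s=\omega-Tx$, and take the non-random vector $h$ of Lemma 3. Both $Q(x)$ and $\tilde Q_\alpha(x)$ are finite by (A4), (3), and Lemma 2 (iii). Since $v(s)=v_{\rm LP}(s)+g(s)$, comparing the first and third numbers in (8) yields

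$$|\tilde Q_\alpha(x)-Q(x)|\le\big|\mathbb E_\omega[g(s+h)-g(s)]\big|+R\,\mathbb E_\omega[\chi(s)]\le R\big(\tfrac D2+P\big)V(f),$$

by Lemma 1 and (7). Take for $C_0$ the largest value of $R(D/2+P)$ over the finitely many possible lists of bases. $\square$

### 4.2 Convergence of the sample averages

We use the Glivenko–Cantelli theorem in $\mathbb R^m$, see e.g. Van der Vaart and Wellner [1996, Part 2]. It states that if $\xi^{(1)},\xi^{(2)},\dots$ are independent copies of a random vector $\xi$, then with probability 1,

$$\sup_{a\in\mathbb R^m}\Big|\frac1S\,\#\{j\le S:\xi^{(j)}\ge a\}-\mathbb P[\xi\ge a]\Big|\to0,$$

where the inequalities between vectors are componentwise.

**Lemma 4.** Fix $\alpha$, and define

$$\delta_S:=\sup_{x\in\mathcal X}|\tilde Q^S_\alpha(x)-\tilde Q_\alpha(x)|,\qquad\rho_S:=\sup_{z\in\mathbb R^m}\frac1S\sum_{j=1}^S\chi(\omega^{(j)}-z).$$

With probability 1, $\delta_S\to0$ and $\limsup_S\rho_S\le P\,V(f)$.

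*Proof.* By the strong law of large numbers, with probability 1, $\tilde Q^S_\alpha\to\tilde Q_\alpha$ on a countable dense subset of $\mathcal X$. These functions share the Lipschitz constant $\max_k\|\lambda^kT\|_2$, and $\mathcal X$ is bounded. The convergence is therefore uniform on $\mathcal X$.

The event $\omega-z\in\Lambda^k$ reads $(B^k)^{-1}\omega\ge(B^k)^{-1}z$. By (6), $\chi(\omega-z)$ is a signed sum of $2K$ indicators of such events. The Glivenko–Cantelli theorem, applied to each $(B^k)^{-1}\omega$, shows that with probability 1 the sample average of $\chi(\omega-z)$ converges to its mean uniformly in $z$. Now use (7). $\square$

### 4.3 The optimality gap of LBDA(α)

*Proof of Proposition 1.* Let $(\tilde x_\alpha,\bar\theta)$ solve the final master problem, and let $\ell$ be the cut formed at $\tilde x_\alpha$. For every $x\in\mathcal X$,

$$\begin{aligned}c\tilde x_\alpha+\tilde Q^S_\alpha(\tilde x_\alpha)&\le c\tilde x_\alpha+\ell(\tilde x_\alpha)+R\rho_S\\&\le c\tilde x_\alpha+\bar\theta+\varepsilon+R\rho_S\\&\le cx+\tilde Q^S_\alpha(x)+\varepsilon+R\rho_S.\end{aligned}\tag{10}$$

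The first inequality compares the first two numbers in (8) at each sample point. The second is the stopping test. The third holds because $(x,\tilde Q^S_\alpha(x))$ is feasible in the master problem.

By Theorem 1, $|Q-\tilde Q^S_\alpha|\le C_0V(f)+\delta_S$ on $\mathcal X$. Using this at both ends of (10) and taking the infimum over $x$, we obtain

$$c\tilde x_\alpha+Q(\tilde x_\alpha)-\eta^*\le\varepsilon+2C_0V(f)+2\delta_S+R\rho_S.$$

By Lemma 4, with probability 1,

$$\limsup_S\,(2\delta_S+R\rho_S)\le RP\,V(f)<C_0V(f),$$

where the strict inequality uses $0<V(f)<\infty$. The claim follows with $C=3C_0$. $\square$

*Remark 1.* Step 2 of LBDA(α) may also use any index $l$ that maximizes $\lambda^ls$ at $s=\omega^{(j)}-T\bar x$, even if $s\notin\Lambda^l$, because Lemma 3 remains true for such $l$. The case $\chi(s)\ge1$ is unchanged. If $\chi(s)=0$ and $s\in\Lambda^k$, then $s$ is interior to $\Lambda^k$ by Lemma 2 (ii). The linear function $\lambda^k-\lambda^l$ is non-negative on $\Lambda^k$ and vanishes at $s$, so $\lambda^l=\lambda^k$. Lemma 2 (i)–(ii) then gives $\psi^l\le\psi^k$ on $U^k$, and hence everywhere by periodicity. By symmetry $\psi^l=\psi^k$, so $l$ and $k$ give the same number in (8).

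## 5 Conclusion

We have reproved, under their original assumptions, the uniform error bound for the generalized α-approximations and the large-sample guarantee for LBDA(α). Outside a boundary layer, both the approximation and the loose cuts merely translate the argument of the integrality gap. Lemma 1 bounds the effect of this translation as well as the probability of the layer, so separate estimates for periodic functions and for hyperslices are not needed.

Our constants do not involve $\alpha$, $T$, or the first-stage data. They do involve the determinants and the number of dual feasible bases, and we make no claim that they are sharp. Finding constants small enough for numerical use is a natural next question.
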